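\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}}

\title{End-of-Life Inventory Management Problem:\\ The Shape of the Ordering and Stopping Regions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We study the end-of-life inventory model of Ozyoruk, Erkip and Ararat. A manufacturer faces non-homogeneous Poisson demand, lost sales and a fixed ordering cost. At each review it orders, continues without ordering, or stops and turns permanently to an outside source. The known characterization says that these actions partition the inventory levels, but does not restrict the shape of the partition. Suppose that the unit cost of a lost sale does not increase within a period. We prove that the ordering set is then an interval with a single order-up-to level. With $n$ periods left, the levels at which the manufacturer does not stop form at most $n$ intervals, and orders occur only at the bottom of the first. The bound $n$ is attained for every $n$, with constant costs and non-increasing demand intensity, both with and without a fixed cost. For other lost-sales costs we give bounds in terms of their oscillation. We also give a sufficient condition on the data for a four-parameter policy to be optimal, and verify it for all 384 parameter settings of the original study.

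\medskip
\noindent\textbf{Keywords and phrases:} End-of-life inventory, optimal stopping with additional decisions, $(s,S)$ policy, variation diminishing, non-homogeneous Poisson process
\end{abstract}

\section{Introduction and Literature Review}

\subsection{Motivation and Literature Review}

A manufacturer's duty to supply spare parts often lasts for years after a product is discontinued. During this phase demand fades, while substitutes such as a newer product become cheaper. The manufacturer must therefore decide both how to replenish its stock and when to give up holding stock altogether.

\citet{pourakbar} and \citet{frenkA,frenkB} combine a switch to an outside source with one final order at time zero. \citet{OEA} allow an order at every review, at a fixed cost, together with a dynamic decision to stop. They call this model $D/\infty/F$, and it is the subject of the present paper. Their main structural result, Proposition 3.4, divides the inventory levels at each review into a stopping set, an ordering set and a continuation set. It assigns to each point of the ordering set an order-up-to level, which may depend on the point. It does not limit the number of pieces of these sets or the number of order-up-to levels.

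The same authors point to two special cases in which more is known. Without stopping, an $(s,S)$ policy is optimal by the classical theory \citep{scarf,beyer}. With no fixed cost, with backorders, and with penalties charged only at reviews, they quote a two-sided stopping rule from \citet{oh}. For the full model they display a computed policy in which the ordering and stopping regions meet in an irregular way.

The obstacle is that taking the minimum with a stopping cost destroys convexity and $K$-convexity. \citet{lee} meet the same obstacle in a related model, where the stock may be discarded and the system restarted. They obtain a four-threshold policy under sufficient conditions that include a strongly convex one-period cost and identically distributed demands with a Lipschitz density. Those conditions do not cover the present model. We know of no earlier description of the regions of the full $D/\infty/F$ model beyond the partition above.

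Our method has several predecessors. Measuring values against the cost of stopping is the benefit-function viewpoint of \citet{oh}. The idea that a suitable demand distribution can make up for a lack of $K$-convexity is due to \citet{porteus}, who used quasi-$K$-convex functions and one-sided P\'olya densities for concave ordering costs; see also \citet{chen}. Our treatment of the ordering set adapts that idea. Behind it lies the variation-diminishing property of totally positive kernels \citep{karlin}. We prove the form we need by repeated averaging of neighbors, a device familiar from spline theory \citep{lane}.

\subsection{Novelty of the Approach and Contributions}

Two features of the approach let us treat the model without simplifying it.
\begin{itemize}
\item \textit{Continuously charged costs:} We follow the stock until it runs out or the period ends. The benefit of continuing, minus any affine function, is the expectation of one function of this exit point. Holding and lost-sales costs are both absorbed into that function.
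\item \textit{Comparison with a moving line:} We count sign changes of the benefit against an affine function that evolves with time. Although stopping creates many kinks, each period adds only a controlled number of sign changes against this line.
\end{itemize}

Call the set of levels at which the manufacturer does not stop the \emph{operating set}. Our contributions are the following.
\begin{itemize}
\item Suppose that the unit lost-sales cost does not increase within a period. Then the ordering set is an interval with one order-up-to level. With $n$ periods left, the operating set consists of at most $n$ intervals, and the ordering set is an initial segment of the first. No monotonicity of the demand intensity or of the outside price is needed (Theorem \ref{thm:main} and Corollary \ref{cor:mono}).
\item The bound $n$ is attained for every $n$, with constant costs and non-increasing intensity. In particular, two-sided stopping rules can fail to be optimal in the lost-sales model even without a fixed cost (Theorem \ref{thm:sharp}).
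\item For general lost-sales costs, Theorem \ref{thm:main} bounds both numbers of intervals in terms of an oscillation index, whenever that index is finite. The bound on the number of order-up-to levels is attained for every value of the index (Proposition \ref{prop:levels}).
\item A refinement of the count gives a sufficient condition for the pattern stop, order, continue, stop (Corollary \ref{cor:four}). It can be checked without dynamic programming, and it holds for the 384 parameter settings of \citet{OEA}.
\end{itemize}

Section \ref{sec:model} recalls the model and Section \ref{sec:structure} states the results. Section \ref{sec:num} applies them to the published parameter settings, and Section \ref{sec:concl} concludes. The longer proofs are collected in the appendices.

\section{Problem Definition and Details}\label{sec:model}

Let $T\geq1$ be an integer. Demand is a Poisson process $N$ on $[0,T]$ with bounded measurable intensity $\lambda\geq0$ and mean function $\Lambda(t)=\int_0^t\lambda(u)\,du$. Reviews take place at times $0,1,\dots,T$, and inventory takes values in $\ZZ_+=\{0,1,\dots\}$. An interval of inventory levels always means a set of consecutive integers.

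\subsection{Representation of Expected Costs}

An order of $i\geq1$ units arrives at once and costs $K+\bar c\,i$, where $K,\bar c\geq0$. Holding a unit costs $c_1\geq0$ per unit time. A demand that finds no stock at time $u$ costs $c_2(u)$. On stopping, each remaining unit is scrapped at cost $c_4\in\RR$, and a later demand at time $u$ costs $c_3(u)$. The discount rate is $\delta\geq0$. Throughout, $c_2$ and $c_3$ are non-negative, bounded and measurable, and $\bar c+c_4>0$.

If period $k$ starts with $y$ units after ordering, the stock at time $u\in[k,k+1]$ is
\[
Y_u=\big(y-(N_u-N_k)\big)^+ .
\]
We repeatedly use the compensation formula $\EE\int H_u\,dN_u=\EE\int H_u\lambda(u)\,du$ for bounded predictable $H$. It turns the one-period cost and the stopping cost defined by \citet{OEA} into
\begin{align*}
C(k,y)&=\EE\int_k^{k+1}e^{-\delta(u-k)}\big[c_1Y_u+c_2(u)\lambda(u)\one_{\{Y_u=0\}}\big]du,\\
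S(k,x)&=c_4x+\int_k^Te^{-\delta(u-k)}c_3(u)\lambda(u)\,du.
\end{align*}

\subsection{Dynamic Programming Formulation}

The optimal cost satisfies $V(T,x)=c_4x$ and, for $k<T$,
\begin{align*}
G(k,y)&=C(k,y)+e^{-\delta}\,\EE V(k+1,Y_{k+1}),\\
J_1(k,x)&=\inf_{y>x}\{K+\bar c\,(y-x)+G(k,y)\},\\
V(k,x)&=\min\{S(k,x),\,G(k,x),\,J_1(k,x)\}.
\end{align*}
As in \citet{OEA}, ties are resolved first in favor of stopping and then in favor of not ordering. The stopping, ordering and continuation sets are thus
\begin{align*}
R^S_k&=\{x: V(k,x)=S(k,x)\},\\
R^O_k&=\{x:J_1(k,x)<\min\{S(k,x),G(k,x)\}\},\\
R^C_k&=\ZZ_+\setminus(R^S_k\cup R^O_k).
\end{align*}
The operating set is $R^O_k\cup R^C_k$.

\section{Structural Results}\label{sec:structure}

Subsection \ref{sub:reform} rewrites the recursion in terms of savings. Subsection \ref{sub:main} contains the main theorem, and Subsection \ref{sub:sharp} addresses its sharpness. Subsection \ref{sub:four} gives a condition under which two stopping thresholds suffice.

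\subsection{A Reformulation of the Dynamic Program}\label{sub:reform}

Put $\bar h=c_1-\delta c_4$, and define the discounted data
\begin{gather*}
h(u)=e^{-\delta u}\bar h,\qquad r(u)=e^{-\delta u}(c_3(u)+c_4),\qquad v(u)=e^{-\delta u}(c_2(u)+c_4),\\
K_k=e^{-\delta k}K,\qquad p_k=e^{-\delta k}(\bar c+c_4)>0 .
\end{gather*}
The savings relative to stopping at once are
\[
W_k(x)=e^{-\delta k}\big(S(k,x)-V(k,x)\big),\qquad F_k(y)=e^{-\delta k}\big(S(k,y)-G(k,y)\big).
\]
Also let $\Phi_k(y)=F_k(y)-p_ky$ and
\begin{equation}\label{eq:g}
g_k(y)=\EE\int_k^{k+1}\big[\lambda(u)r(u)-h(u)Y_u-\lambda(u)v(u)\one_{\{Y_u=0\}}\big]du .
\end{equation}

\begin{prop}\label{prop:reform}
We have $W_T=0$ and, for $k<T$,
\begin{align}
F_k(y)&=g_k(y)+\EE W_{k+1}(Y_{k+1}),\label{eq:F}\\
W_k(x)&=\max\Big\{0,\ F_k(x),\ \max_{y>x}\big[F_k(y)-K_k-p_k(y-x)\big]\Big\}.\label{eq:W}
\end{align}
The inner maximum is attained because $\Phi_k(y)\to-\infty$ as $y\to\infty$. Moreover, for $k\leq T$,
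\begin{equation}\label{eq:K}
W_k(z)\leq W_k(x)+K_k+p_k(z-x)\qquad\text{whenever }x\leq z.
\end{equation}
\end{prop}

Appendix \ref{app:reform} gives the proof. The operating set is now $\{x:W_k(x)>0\}$.

\subsection{Characterization of the Optimal Policy}\label{sub:main}

The theorem involves two quantities that depend only on the data. The first measures the oscillation of
\[
q(u)=e^{-\delta u}c_2(u)-c_1\int_0^ue^{-\delta t}dt,
\]
the lost-sales cost avoided by a unit used at time $u$, net of the cost of holding it. Let $m_k$ be the least integer $m\geq1$ with the following property:
\begin{quote}
For every $\beta\in\RR$ there are $k=t_0<t_1<\dots<t_m=k+1$ such that no interval $(t_{i-1},t_i)$ contains points $u<u'$ with $q(u)<\beta<q(u')$.
\end{quote}
If there is no such integer, put $m_k=\infty$; bounds involving $m_k$ then assert nothing. The index is finite when $q$ is piecewise monotone. It is at most $m$ when the period splits into $m$ intervals inside each of which $c_2$ is non-increasing. In particular, \emph{$m_k=1$ if $c_2$ is non-increasing on $(k,k+1)$.}

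The second quantity refines the count. For $k<j<T$ and $z\in\ZZ_+$, let
\begin{equation}\label{eq:B}
B_{k,j}(z)=\int_k^j\Big[\lambda(u)r(u)-h(u)\big(z+\Lambda(j)-\Lambda(u)\big)\Big]du .
\end{equation}
This is the saving earned on $[k,j]$ if demand equals its mean, nothing is ordered, and $z$ units remain at time $j$. Define
\[
\cL_k=\big\{j:\ k<j<T,\ \text{and some }z\in\ZZ_+\text{ has }B_{k,j}(z)>0\text{ and }B_{k,j}(z)+g_j(z)>0\big\}.
\]

\begin{thm}\label{thm:main}
Let $0\leq k<T$.
\begin{enumerate}
\item The ordering set $R^O_k$ is a union of at most $m_k$ intervals. For each of them, one order-up-to level is optimal at all of its points.
\item The operating set $R^O_k\cup R^C_k$ is a union of at most
\[
\sum_{j=k}^{T-1}m_j-|\cL_k|
\]
intervals. It is bounded if $c_1>\delta c_4$.
\item Suppose that $m_k=1$. Let $S^*_k$ be the smallest maximizer of $\Phi_k$, and put
\begin{align*}
s^*_k&=\min\{x\in\ZZ_+:\Phi_k(x)\geq\Phi_k(S^*_k)-K_k\},\\
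a^*_k&=\min\{x\in\ZZ_+:\Phi_k(S^*_k)-K_k+p_kx>0\}.
\end{align*}
Then $R^O_k=\{x:a^*_k\leq x<s^*_k\}$, and ordering up to $S^*_k$ is optimal on this set. If $R^O_k\neq\emptyset$, then $[0,a^*_k)\subseteq R^S_k$ and $[s^*_k,S^*_k]\subseteq R^C_k$.
\end{enumerate}
\end{thm}

We prove the theorem in Appendix \ref{app:main}. The case $m_j\equiv1$ deserves a separate statement.

\begin{cor}\label{cor:mono}
Suppose that $c_2$ is non-increasing within each period. Then the operating set at time $k<T$ consists of at most $T-k$ maximal intervals. If the ordering set is not empty, it is an initial segment of the first interval, and it has a single optimal order-up-to level $S_k^*$ common to all its points. This level also lies in the first interval.
\end{cor}

The hypothesis is weaker than the condition NON-INC that \citet{OEA} use for their results on switching times. That condition requires both $c_3$ and $c_2-c_3$ to be non-increasing on $[0,T]$. Their recursion for the law of the optimal stopping time is written with one order-up-to level per review, and the corollary supplies such a level.

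\begin{rem}\label{rem:limited}
Part 2 of Theorem \ref{thm:main} also holds when the number of orders is limited, as in the models $D/M/F$ of \citet{OEA}. It then applies separately for each number $M\geq0$ of orders still available. The justification is at the end of Appendix \ref{app:main}.
\end{rem}

\subsection{Sharpness of the Bounds}\label{sub:sharp}

One might expect that if a stock is too large to be worth keeping, so is every larger stock. This fails as often as Corollary \ref{cor:mono} permits.

\begin{thm}\label{thm:sharp}
For every $T\geq1$ there are instances with $\delta=c_4=0$, constant costs $c_2>c_3$, and a non-increasing intensity that is constant within periods, in which the operating set at time $0$ has exactly $T$ maximal intervals. As inventory increases from zero, the optimal actions at time $0$ are
\[
\text{stop},\ \text{order},\ \underbrace{\text{continue},\ \text{stop},\ \dots,\ \text{continue},\ \text{stop}}_{T\text{ pairs}}.
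\]
One such instance has $K>0$ and $\bar c<c_3$. Another has $K=0$ and $\bar c>c_3$.
\end{thm}

The mechanism is that the manufacturer commits to a whole period at a time. A stock may be too large to carry profitably for $j$ periods, yet too small to cover $j+1$ periods without costly shortages. A few more units can make the longer plan profitable.

The next result shows that a single order-up-to level does require some condition on $c_2$.

\begin{prop}\label{prop:levels}
For every integer $m\geq1$ there is an instance with $T=1$ and $m_0=m$ in which every optimal policy uses at least $m$ different order-up-to levels on $R^O_0$.
\end{prop}

Both constructions are in Appendix \ref{app:sharp}.

\subsection{A Condition for a Four-Parameter Policy}\label{sub:four}

\begin{cor}\label{cor:four}
Suppose that $c_2$ is non-increasing within each period, $\lambda$ is non-increasing, and $\bar h>0$. Let
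\[
\rho=\inf_{0\leq u\leq T}\Big[\frac{c_3(u)+c_4}{\bar h}-(T-u)\Big].
\]
Suppose that for each $j=1,\dots,T-1$ some $z_j\in\ZZ_+$ satisfies $z_j<\rho\lambda(j)$ and $g_j(z_j)\geq0$. Then for every $k<T$ there are integers $0\leq a_k\leq s_k\leq u_k$ such that it is optimal to
\[
\begin{cases}
\text{stop},&x<a_k,\\
\text{order up to }S^*_k,&a_k\leq x<s_k,\\
\text{continue without ordering},&s_k\leq x<u_k,\\
\text{stop},&x\geq u_k.
\end{cases}
\]
\end{cor}

\begin{proof}
Let $k<j<T$. The existence of $z_j$ forces $\rho>0$. For $u\leq j$ we have $\Lambda(j)-\Lambda(u)\leq\lambda(u)(T-u)$, so the integrand of $B_{k,j}(z_j)$ is at least
\[
h(u)\big(\rho\lambda(u)-z_j\big)\geq h(u)\big(\rho\lambda(j)-z_j\big)>0 .
\]
Thus $j\in\cL_k$, and $|\cL_k|=T-k-1$. By part 2 of Theorem \ref{thm:main}, the operating set is a bounded, possibly empty, interval $[a_k,u_k)$. By part 3, the ordering set is an initial segment $[a_k,s_k)$ of it.
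\end{proof}

\section{Application to the Numerical Settings}\label{sec:num}

The 384 settings in Section 4 of \citet{OEA} have $\bar c=100$, $c_1=1$, $c_3(u)=200e^{-\gamma u}$, and
\begin{gather*}
K\in\{0,1000,5000\},\quad c_2-c_3\in\{200,1000\},\quad c_4\in\{-25,25\},\\
\gamma\in\{10^{-6},0.01\},\quad\delta\in\{10^{-6},0.005\},\quad T\in\{50,100\}.
\end{gather*}
The intensity is constant within periods and has one of the shapes in Table \ref{tab}. The constant $\lambda_0$ is fixed by $\Lambda(T)=500$, which gives the stated lower bounds.

\begin{table}[h]
\centering
\begin{tabular}{|l|c|c|c|c|}
\hline
&\multicolumn{2}{c|}{$T=50$}&\multicolumn{2}{c|}{$T=100$}\\ \hline
Shape&$\lambda(j)$&$\lambda(T-1)\geq$&$\lambda(j)$&$\lambda(T-1)\geq$\\ \hline
Convex&$\lambda_0\,0.9^j$&$0.28$&$\lambda_0\,0.96^j$&$0.35$\\
Concave&$\lambda_0-(0.045j)^3$&$2$&$\lambda_0-(0.015j)^3$&$2.5$\\
Linear&$\lambda_0-0.392j$&$0.39$&$\lambda_0-0.099j$&$0.099$\\
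Constant&$\lambda_0$&$10$&$\lambda_0$&$5$\\ \hline
\end{tabular}
\caption{The intensities of \citet{OEA} and lower bounds on their smallest values.}\label{tab}
\end{table}

\begin{prop}
In each of these settings, the four-parameter policy of Corollary \ref{cor:four} is optimal at every review and every inventory level.
\end{prop}

\begin{proof}
The functions $c_2$ and $\lambda$ are non-increasing, $7/8\leq\bar h\leq9/8$, and $c_3(u)+c_4\geq200e^{-u/100}-25>48$. Hence
\[
\rho\geq\min_{u\geq0}\Big[\tfrac89\big(200e^{-u/100}-25\big)-100+u\Big]=100\ln\tfrac{16}{9}-\tfrac{200}{9}>35 .
\]
Fix $j$, write $\lambda=\lambda(j)$, and take $z=\lceil20\lambda\rceil$. Table \ref{tab} gives $\lambda>1/11$, so $2\leq z<31\lambda<\rho\lambda$. The demand $D$ of period $j$ satisfies
\[
\PP\{D\geq z\}\leq\frac{\EE[D(D-1)]}{z(z-1)}\leq\frac{2\lambda^2}{z^2}\leq\frac1{200}.
\]
Starting the period with $z$ units, we therefore have $\pi_u:=\PP\{Y_u=0\}\leq1/200$. Multiplied by $e^{\delta u}$, the expected integrand in \eqref{eq:g} is
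\[
\lambda\big[(c_3(u)+c_4)(1-\pi_u)-(c_2(u)-c_3(u))\pi_u\big]-\bar h\,\EE Y_u
\geq\lambda\big[48\cdot0.995-5-\tfrac98\cdot31\big]>0 .
\]
So $g_j(z)>0$, and Corollary \ref{cor:four} applies.
\end{proof}

\section{Conclusions with Practical Implications and Possible Extensions}\label{sec:concl}

When the lost-sales cost does not rise within a period, the option to stop leaves replenishment simple. There is one ordering interval and one target level at each review. The stopping decision can be much less simple, with up to one operating interval for each remaining period.

Two practical points follow under that assumption. A search over policies loses nothing by using a single target level per review. On the other hand, an algorithm that takes the first stopping level above the target as an upper threshold can be wrong. Corollary \ref{cor:four} certifies in advance a class of instances for which that shortcut is valid.

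The condition of Corollary \ref{cor:four} is only shown to be sufficient. We also do not know whether part 2 of Theorem \ref{thm:main} is attained for every sequence of indices $m_j$. Positive lead times are a further open direction, since our argument relies on a one-dimensional state.

\appendix

\section{Auxiliary Results}\label{app:aux}

This appendix uses Proposition \ref{prop:reform}, whose proof in Appendix \ref{app:reform} is independent of it.

Fix a period $k<T$. For an initial stock $y$, let $\vartheta$ be the first time in $[k,k+1]$ at which $Y$ is zero, with $\vartheta=k+1$ if there is none. The \emph{exit point}
\[
Z_y=\vartheta+Y_{k+1}
\]
lies in $E_k=[k,k+1]\cup\{k+2,k+3,\dots\}$. It equals the stock-out time if a stock-out occurs. Otherwise it equals $k+1$ plus the remaining stock.

A \emph{moving line} is a family $\ell_t(x)=\alpha(t)+b(t)x$, where $\alpha$ and $b$ are absolutely continuous and satisfy, almost everywhere,
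\begin{equation}\label{eq:line}
b'=h,\qquad \alpha'=\lambda\,(b-r).
\end{equation}
Any affine function prescribed at one time determines a moving line.

\begin{lem}\label{lem:rep}
Let $\ell$ be a moving line. Define $\Psi$ on $E_k$ by
\begin{align*}
\Psi(t)&=W_{k+1}(0)+\int_t^{k+1}\lambda(u)\big(r(u)-v(u)\big)du-\alpha(t),&&t\in[k,k+1],\\
\Psi(k+1+z)&=W_{k+1}(z)-\ell_{k+1}(z),&&z\in\ZZ_+.
\end{align*}
Then $F_k(y)-\ell_k(y)=\EE\Psi(Z_y)$ for all $y\in\ZZ_+$. Moreover, there is a constant $\beta$ such that $\Psi'=\lambda\,(q-\beta)$ almost everywhere on $[k,k+1]$.
\end{lem}

\begin{proof}
The two formulas agree at $k+1$. By \eqref{eq:g} and \eqref{eq:F},
\[
F_k(y)=\EE\Big[\int_k^\vartheta(\lambda r-hY)\,du+\int_\vartheta^{k+1}\lambda(r-v)\,du+W_{k+1}(Y_{k+1})\Big].
\]
On $(k,\vartheta]$ we have $d\ell_u(Y_u)=(\lambda(b-r)+hY_u)\,du-b\,dN_u$. The compensation formula gives
\[
\ell_k(y)=\EE\Big[\int_k^\vartheta(\lambda r-hY)\,du+\ell_\vartheta(Y_\vartheta)\Big].
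\]
Subtraction proves the first claim. Next, $\Psi'=\lambda(v-r)-\lambda(b-r)=\lambda(v-b)$. The function
\[
v(t)-b(t)-q(t)=c_4e^{-\delta t}-b(t)+c_1\int_0^te^{-\delta u}du
\]
has derivative zero. Call its constant value $-\beta$.
\end{proof}

Let $f$ be a real function on a totally ordered set. A \emph{zigzag of length $n\geq1$} is a tuple
\[
x_1<y_1<x_2<\dots<y_{n-1}<x_n\qquad\text{with}\qquad f(y_i)<\min\{f(x_i),f(x_{i+1})\}.
\]
The $x_i$ are its \emph{highs} and the $y_i$ its \emph{lows}. The zigzag is \emph{signed} if $f$ is positive at every high and negative at every low. For $\kappa\geq0$, it is \emph{$\kappa$-steep} if $n\geq2$ and $f(x_n)>f(y_{n-1})+\kappa$. The next lemma is the variation-diminishing property that we need.

\begin{lem}\label{lem:vd}
Let $\Psi:E_k\to\RR$ be continuous on $[k,k+1]$. If $y\mapsto\EE\Psi(Z_y)$ has a signed zigzag of length $n$, then so does $\Psi$. The same holds for $\kappa$-steep zigzags.
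\end{lem}

\begin{proof}
Fix one of the two types and the length $n$. For a finite list of numbers, consider two operations: deleting an entry, and inserting between two neighbors a convex combination of them. We claim that neither creates a zigzag of the given type and length in a list that had none.

This is clear for deletion. Suppose that, after an insertion, a zigzag uses the new entry as a high. Replace that entry by the larger of its two neighbors. This neighbor is not an adjacent low of the zigzag, because those lows are strictly smaller than the new entry. The positions therefore remain strictly increasing, and all the required inequalities persist. If the new entry is a low, use the smaller neighbor in the same way. This proves the claim.

Now take the grid $\tau_i=k+i/M$, $0\leq i\leq M$. Let a discrete stock fall by one unit at $\tau_{i+1}$ if it is positive and $(\tau_i,\tau_{i+1}]$ contains an arrival. The cells contain arrivals independently, with probabilities $\pi_i$, say. Define the exit point of the discrete stock as before. Let $f_i(y)$ be the expectation of $\Psi$ at this exit point, starting from stock $y$ at time $\tau_i$. Then $f_i(0)=\Psi(\tau_i)$, $f_M(y)=\Psi(k+1+y)$, and
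\[
f_i(y)=\pi_if_{i+1}(y-1)+(1-\pi_i)f_{i+1}(y),\qquad y\geq1,\ i<M .
\]
For an integer $L\geq1$ consider the lists
\[
\mathbf v_i=\big(\Psi(\tau_0),\dots,\Psi(\tau_i),f_i(1),\dots,f_i(L)\big).
\]
The last $L+1$ entries of $\mathbf v_{i+1}$ are $f_{i+1}(0),\dots,f_{i+1}(L)$. Inserting $f_i(1),\dots,f_i(L)$ between them and then deleting those $L+1$ entries produces $\mathbf v_i$. So if $\mathbf v_0=(f_0(0),\dots,f_0(L))$ has a zigzag of the given type and length, then so does $\mathbf v_M$. The latter lists values of $\Psi$ at increasing points of $E_k$.

Almost surely, for all large $M$, no cell contains two arrivals. The discrete exit point is then within $1/M$ of $Z_y$. Bounded convergence gives $f_0(y)\to\EE\Psi(Z_y)$ for each $y$. A zigzag of either type is defined by finitely many strict inequalities. Hence a zigzag of the limit is also one of $\mathbf v_0$, for a suitable $L$ and all large $M$.
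\end{proof}

\begin{lem}\label{lem:corner}
Let $\Psi$ be as in Lemma \ref{lem:rep}, and let $m=m_k<\infty$. Suppose that $x_1<y_1<\dots<x_n$ is a zigzag of $\Psi$ with $n>m$. Then $y'=\max\{y_m,k+1\}$ satisfies $y'<x_{m+1}$ and $\Psi(y')\leq\Psi(y_m)$.
\end{lem}

\begin{proof}
Take $\beta$ from Lemma \ref{lem:rep}, and take $t_0<\dots<t_m$ from the definition of $m_k$. Inside $(t_{i-1},t_i)$, a negative value of $q-\beta$ is never followed by a positive one. Hence on $[t_{i-1},t_i]$ the function $\Psi$ is first non-decreasing and then non-increasing, where either phase may be absent.

In particular, this interval cannot contain both $x_i$ and $x_{i+1}$. Starting from $x_1\geq t_0$, induction gives $x_{i+1}>t_i$ for $1\leq i\leq m$. Thus $x_m\geq t_{m-1}$ and $x_{m+1}>k+1$, and the latter gives $y'<x_{m+1}$.

If $y_m\geq k+1$, nothing remains to prove. Otherwise $x_m<y_m$ both lie in $[t_{m-1},t_m]$, and $\Psi(y_m)<\Psi(x_m)$. So $\Psi$ is non-increasing on $[y_m,k+1]$.
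\end{proof}

\section{Proof of the Result in Subsection \ref{sub:reform}}\label{app:reform}

\begin{proof}[Proof of Proposition \ref{prop:reform}]
Clearly $W_T=0$. We argue by backward induction, with the additional claim that $W_k$ is finite and $W_k(x)-p_kx\to-\infty$. This holds for $k=T$ because $p_T>0$.

By definition,
\[
F_k(y)-\EE W_{k+1}(Y_{k+1})=e^{-\delta k}\big(S(k,y)-C(k,y)\big)-e^{-\delta(k+1)}\EE S(k+1,Y_{k+1}).
\]
Integration by parts and compensation give
\[
e^{-\delta k}y-e^{-\delta(k+1)}\EE Y_{k+1}=\EE\int_k^{k+1}e^{-\delta u}\big[\delta Y_u+\lambda(u)\one_{\{Y_u>0\}}\big]du .
\]
Substituting this and the formulas for $S$ and $C$ yields \eqref{eq:F}. Since $S(k,y)-S(k,x)=c_4(y-x)$, we also obtain \eqref{eq:W}, for now with a supremum over $y$.

Next,
\begin{equation}\label{eq:slope}
p_k+\int_k^{k+1}h(u)\,du-p_{k+1}=(c_1+\delta\bar c)\int_k^{k+1}e^{-\delta u}du\geq0 .
\end{equation}
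As $0\leq y-Y_u\leq N_{k+1}-N_k$, the quantity $g_k(y)+y\int_k^{k+1}h(u)\,du$ is bounded in $y$. Therefore
\[
\Phi_k(y)\leq\text{const}+\EE\big[W_{k+1}(Y_{k+1})-p_{k+1}Y_{k+1}\big].
\]
The expression in brackets is bounded above and tends almost surely to $-\infty$ as $y\to\infty$. By Fatou's lemma, $\Phi_k(y)\to-\infty$. So the supremum is attained, and
\[
W_k(x)-p_kx\leq\max\Big\{-p_kx,\ \max_{y\geq x}\Phi_k(y)\Big\}\to-\infty .
\]
This closes the induction.

Inequality \eqref{eq:K} is trivial if $x=z$ or $W_k(z)=0$. Otherwise some $y\geq z>x$ satisfies
\[
W_k(z)\leq F_k(y)-p_k(y-z)=\big[F_k(y)-K_k-p_k(y-x)\big]+K_k+p_k(z-x),
\]
and the bracket is at most $W_k(x)$.
\end{proof}

\section{Proofs of the Results in Subsection \ref{sub:main}}\label{app:main}

\begin{proof}[Proof of parts 1 and 3 of Theorem \ref{thm:main}]
Let $m=m_k<\infty$ and write $\Phi=\Phi_k$.

\smallskip\noindent\textit{Step 1: $\Phi$ has no $K_k$-steep zigzag of length $m+1$.}
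Apply Lemma \ref{lem:rep} to the moving line with $\ell_k(y)=p_ky$. By \eqref{eq:slope}, $b(k+1)\geq p_{k+1}$. Together with \eqref{eq:K} and $K_{k+1}\leq K_k$, this gives
\[
\Psi(\zeta')\leq\Psi(\zeta)+K_k\qquad\text{for all }\zeta,\zeta'\in E_k\text{ with }k+1\leq\zeta\leq\zeta' .
\]
If $\Phi$ had such a zigzag, then $\Psi$ would have one by Lemma \ref{lem:vd}. Lemma \ref{lem:corner} would then give $\Psi(x_{m+1})\leq\Psi(y')+K_k\leq\Psi(y_m)+K_k$, contradicting steepness.

\smallskip\noindent\textit{Step 2: the levels at which ordering beats continuing.}
Let
\[
P=\Big\{x:\Phi(x)<\max_{y>x}\Phi(y)-K_k\Big\}.
\]
For $x\in P$, let $\hat y(x)$ be the smallest maximizer of $\Phi$ on $[x,\infty)$. Then $\hat y(x)>x$ and $\hat y(x)\notin P$. So $\hat y(x)$ lies beyond the maximal interval of $P$ that contains $x$. It follows that each maximal interval of $P$ is bounded and that $\hat y$ is constant on it. The definition of $P$ also gives
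\begin{equation}\label{eq:P}
\Phi(w)\geq\Phi(\hat y(x))-K_k>\Phi(x)\qquad\text{if }x\in P,\ w\notin P,\ w\leq\hat y(x).
\end{equation}

Suppose that at least $m$ maximal intervals of $P$ do not contain $0$. Let $P_1,\dots,P_m$ be the first $m$ of them, in increasing order, and put $y_i=\min P_i$. Set $x_1=y_1-1$ and $x_{m+1}=\hat y(y_m)$. For $2\leq i\leq m$, let $x_i$ maximize $\Phi$ on the gap between $P_{i-1}$ and $P_i$. By \eqref{eq:P},
\[
\Phi(x_i)\geq\Phi(y_i-1)>\Phi(y_i)\quad(i\leq m),\qquad
\Phi(x_{i+1})\geq\Phi(1+\max P_i)>\Phi(y_i)\quad(i<m).
\]
Also $\Phi(x_{m+1})>\Phi(y_m)+K_k$. This contradicts Step 1. Hence at most $m-1$ maximal intervals of $P$ do not contain $0$, and $P$ has at most $m$ in all.

By \eqref{eq:W},
\[
R^O_k=\{x\in P:\Phi(\hat y(x))-K_k+p_kx>0\}.
\]
Since $p_k>0$, this set meets each maximal interval of $P$ in a final segment, possibly empty. Part 1 follows.

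\smallskip\noindent\textit{Step 3: the case $m=1$.}
Now $P=[0,s)$ for some $s\geq0$. If $s=0$, then $0\notin P$ gives $s^*_k=0$. If $s>0$, then $\hat y=S^*_k$ on $P$ and $s\leq S^*_k$, so \eqref{eq:P} with $w=s$ gives $s=s^*_k$. In both cases $R^O_k=\{x:a^*_k\leq x<s^*_k\}$.

Suppose that this set is not empty, and put $O(x)=\Phi(S^*_k)-K_k+p_kx$. For $x<a^*_k$, the best order saves $O(x)$, and $F_k(x)<O(x)\leq0$. So $x\in R^S_k$. For $s^*_k\leq x\leq S^*_k$, we have $x\notin P$, and \eqref{eq:P} gives $F_k(x)\geq O(x)>0$. So $x\in R^C_k$.
\end{proof}

\begin{proof}[Proof of part 2 of Theorem \ref{thm:main}]
We use the following consequence of \eqref{eq:W}. If $W_j(x)>\max\{0,F_j(x)\}$, then there are a level $w>x$ and an increasing affine function $O$ such that
\begin{equation}\label{eq:O}
W_j(x)=O(x),\qquad W_j\geq O\ \text{ on }[0,w],\qquad F_j(w)\geq O(w).
\end{equation}
Indeed, take an optimal order-up-to level $w$ and $O(z)=F_j(w)-K_j-p_j(w-z)$.

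\smallskip\noindent\textit{Step 1: the case $\bar h<0$.}
Here $c_4>0$, so $v\geq0$ and every $g_j$ is non-decreasing. If $W_{j+1}$ is non-decreasing, so is $F_j$. Then so is $W_j$: we have $W_j(x+1)\geq\max\{0,F_j(x)\}$, and in the situation of \eqref{eq:O} also $W_j(x+1)\geq O(x+1)\geq W_j(x)$. By induction, $\{W_k>0\}$ is empty or a half-line. The stated bound is at least $1$, so it holds.

From now on let $\bar h\geq0$, and let $m_k,\dots,m_{T-1}$ be finite. Suppose that $\{W_k>0\}$ has at least $n\geq1$ maximal intervals.

\smallskip\noindent\textit{Step 2: choice of the moving line.}
Each maximal interval contains a point where $F_k>0$. Indeed, if $W_k(x)>0\geq F_k(x)$, then \eqref{eq:O} gives $W_k>0$ on $[x,w]$ and $F_k(w)>0$. Between the intervals, $F_k\leq W_k=0$. So $F_k-\theta$ has a signed zigzag of length $n$ for all small $\theta>0$.

Let $\ell$ be the moving line with $\ell_k\equiv\theta$. Its slope $b(j)=\int_k^jh(u)\,du$ is non-negative for $j\geq k$. Solving \eqref{eq:line} and exchanging the order of integration gives $\ell_j=\theta-B_{k,j}$ for $k<j<T$. We may therefore fix $\theta$ so small that, in addition, every $j\in\cL_k$ has a level $z_j$ with
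\begin{equation}\label{eq:link}
\ell_j(z_j)<0\qquad\text{and}\qquad\ell_j(z_j)<g_j(z_j)\leq F_j(z_j).
\end{equation}
For $k\leq j<T$, let $\nu_j$ be the supremum of the lengths of the signed zigzags of $F_j-\ell_j$, with $\nu_j=0$ if there is none. Thus $n\leq\nu_k$.

\smallskip\noindent\textit{Step 3: one period.}
Let $k<j\leq T$, and suppose that $F_{j-1}-\ell_{j-1}$ has a signed zigzag of length $m_{j-1}+d$ with $d\geq1$. We claim that
\begin{equation}\label{eq:step}
j<T\qquad\text{and}\qquad\nu_j\geq d+\one_{\{j\in\cL_k\}} .
\end{equation}
Apply Lemmas \ref{lem:rep}, \ref{lem:vd} and \ref{lem:corner} to period $j-1$, and keep the part of the resulting zigzag from $y'$ onward. This gives inventory levels $u_1<w_1<\dots<u_d<w_d$ with
\[
W_j(u_i)<\ell_j(u_i),\qquad W_j(w_i)>\ell_j(w_i).
\]
Since $W_j\geq0$, we have $\ell_j(u_1)>0$. As $\ell_j$ is non-decreasing, it is positive on $[u_1,\infty)$. Thus $W_j(w_i)>0$ for all $i$, which forces $j<T$.

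We next arrange that $F_j(w_i)>\ell_j(w_i)$ for every $i$. This already holds if $W_j(w_i)=F_j(w_i)$. Otherwise take $w$ and $O$ from \eqref{eq:O} at $x=w_i$. The affine function $O-\ell_j$ is negative at $u_i$ and positive at $w_i$, so it is positive on $[w_i,w]$. Consequently $W_j>\ell_j$ on $[w_i,w]$, which gives $w<u_{i+1}$ if $i<d$. Also $F_j(w)\geq O(w)>\ell_j(w)$. Replace $w_i$ by $w$.

As $F_j(u_i)\leq W_j(u_i)<\ell_j(u_i)$, the tuple $w_1<u_2<\dots<w_d$ is now a signed zigzag of $F_j-\ell_j$ of length $d$. If $j\in\cL_k$, then \eqref{eq:link} gives $z_j<u_1$, and $z_j<u_1<w_1<\dots<w_d$ is a signed zigzag of length $d+1$. This proves \eqref{eq:step}.

\smallskip\noindent\textit{Step 4: counting.}
By \eqref{eq:step}, $\nu_{T-1}\leq m_{T-1}$ and
\[
\nu_{j-1}\leq m_{j-1}+\big(\nu_j-\one_{\{j\in\cL_k\}}\big)^+,\qquad k<j<T .
\]
Let $n_j=\sum_{i=j}^{T-1}m_i-|\{i\in\cL_k:i>j\}|$. Each $n_j$ is at least $1$, so backward induction gives $\nu_j\leq n_j$. Hence $n\leq n_k$, which is the stated bound.

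Finally, let $\bar h>0$. Then $g_j(y)\to-\infty$ as $y\to\infty$. If $W_{j+1}$ vanishes outside a finite set, then $F_j(y)\to-\infty$. By \eqref{eq:W}, $W_j$ then also vanishes outside a finite set. Boundedness follows by induction from $W_T=0$.
\end{proof}

\begin{proof}[Proof of Remark \ref{rem:limited}]
Let $W^M_j$ be the optimal saving with $M$ orders available, and put $F^M_j(y)=g_j(y)+\EE W^M_{j+1}(Y_{j+1})$. Equation \eqref{eq:W} holds for $W^M_j$ and $F^M_j$, with $F^{M-1}_j$ in the ordering term. That term is absent for $M=0$. Since $F^{M-1}_j\leq F^M_j\leq F_j$, its maximum is attained, and \eqref{eq:O} holds with $O(z)=F^{M-1}_j(w)-K_j-p_j(w-z)$. The count in the preceding proof uses the ordering term only through \eqref{eq:O}. Boundedness follows from $W^M_j\leq W_j$.
\end{proof}

\section{Proofs of the Results in Subsection \ref{sub:sharp}}\label{app:sharp}

Both proofs compare a model with high demand to its deterministic limit. We use Doob's inequality in the form
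\begin{equation}\label{eq:doob}
\EE\sup_{t\leq T}|N_t-\Lambda(t)|\leq2\sqrt{\Lambda(T)} .
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
\textit{Step 1: the instances.}
Let $\mu_0=1$, $\mu_1=2/3$, and $\mu_j=\mu_{j-1}/(4j-1)$ for $j\geq2$. Put $\mu(u)=\mu_j$ on $[j,j+1)$ and $A(t)=\int_0^t\mu(u)\,du$. Then
\[
A(T)<1+\tfrac23\cdot\tfrac76=\tfrac{16}{9}<2 .
\]
Let $\varepsilon=\mu_{T-1}/(8T)$ and $\eta=\varepsilon/9$. For a large integer $n$, take
\[
\lambda=n\mu,\qquad\delta=c_4=0,\qquad c_1=c_3=4,\qquad c_2=9/\eta,\qquad K=n\kappa,
\]
with either of the choices
\[
\text{(i)}\ \ \bar c=7/2,\ \kappa=3/2;\qquad\qquad\text{(ii)}\ \ \bar c=9/\varepsilon,\ \kappa=0 .
\]

\smallskip\noindent\textit{Step 2: the deterministic limit.}
Consider deterministic cumulative demand $A$ and a real initial stock $\xi\geq0$. A \emph{plan} consists of a stopping review $\tau\in\{1,\dots,T\}$ and real order sizes $o_0,\dots,o_{\tau-1}\geq0$. Its saving is
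\[
4A(\tau)-c_2\cdot(\text{demand lost by time }\tau)-4\int_0^\tau(\text{stock at }u)\,du-\sum_{i<\tau}\big(\kappa\one_{\{o_i>0\}}+\bar c\,o_i\big).
\]
Let $w(\xi)$ be the supremum over all plans, and let $f(\xi)$ be the supremum over plans with $o_0=0$. We claim that, as $n\to\infty$ with $n\xi$ an integer,
\begin{equation}\label{eq:fluid}
\frac{S(0,n\xi)-\min\{G(0,n\xi),J_1(0,n\xi)\}}{n}\to w(\xi),\qquad\frac{F_0(n\xi)}{n}\to f(\xi).
\end{equation}

The saving of a stochastic policy is the expectation of the analogous expression, with first term $4\Lambda(\tau)=4nA(\tau)$ and fixed cost $n\kappa$. Let $Q_u$ be the total ordered before time $u$, and let $x=n\xi$. The demand lost by time $t$ is $\sup_{u\leq t}(N_u-x-Q_u)^+$. The stock is this quantity plus $x+Q_t-N_t$. For fixed realized orders and stopping review, replacing $N$ by $\Lambda$ therefore changes the saving by at most
\[
(c_2+8T)\sup_{t\leq T}|N_t-\Lambda(t)|.
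\]
By \eqref{eq:doob}, this has expectation $O(\sqrt n)$, uniformly over policies. The realized decisions, with order sizes divided by $n$, form a plan. This gives the upper bounds in \eqref{eq:fluid}. For the lower bounds, follow a fixed plan with orders $\lceil no_i\rceil$; rounding changes the saving by $O(1)$.

\smallskip\noindent\textit{Step 3: $T$ operating points.}
Let $M_j=\int_0^j(4-4u)\mu(u)\,du$. Then $M_1=2$ and $M_{j+1}=M_j-(4j-2)\mu_j$. By induction,
\[
M_j=(4j-1)\mu_j\quad\text{and}\quad M_{j+1}=\mu_j\qquad(j\geq1).
\]
If $\xi\geq A(j)$, the plan with $\tau=j$ and no orders saves
\begin{equation}\label{eq:plan}
4A(j)-4\int_0^j\big(\xi-A(u)\big)du=M_j-4j\big(\xi-A(j)\big).
\end{equation}
Hence $w(A(j))\geq M_j>0$ for $1\leq j\leq T$.

\smallskip\noindent\textit{Step 4: stopping points between them.}
For $1\leq j<T$ let $\xi_j=A(j+1)-\varepsilon$. Then $A(j)<\xi_j<A(j+1)$ and $4j\varepsilon\leq\mu_j/2$. We show that $w(\xi_j)<0$.

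If $\tau=i\leq j$, there is no shortage, so orders only add cost. By \eqref{eq:plan} and $\xi_j\geq\xi_i$, the saving is at most
\[
M_i-4i(\mu_i-\varepsilon)=-\mu_i+4i\varepsilon\leq-\mu_i/2 .
\]
If $\tau>j$, the amounts ordered and lost add up to at least $A(\tau)-\xi_j\geq\varepsilon$. In case (ii), and in case (i) without orders, they cost at least $9$. Since $4A(\tau)<8$, the saving is below $-1$.

It remains to treat case (i) with $\tau>j$ and at least one order. Each unit ordered or lost costs at least $7/2$, and the stock at time $u$ is at least $(\xi_j-A(u))^+$. So the saving is at most
\begin{align*}
&4A(\tau)-\tfrac72\big(A(\tau)-\xi_j\big)-4\int_0^{j+1}\big(\xi_j-A(u)\big)du-\tfrac32\\
&\qquad=\tfrac12\big(A(\tau)-\xi_j\big)+M_{j+1}+4j\varepsilon-\tfrac32\ \leq\ \tfrac7{18}+1-\tfrac32=-\tfrac19 .
\end{align*}
Here we used $\xi_j>1$ and $M_{j+1}+4j\varepsilon\leq3\mu_j/2\leq1$. Thus $w(\xi_j)<0$.

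\smallskip\noindent\textit{Step 5: low inventory.}
From $\xi=0$, the amounts ordered and lost add up to at least $A(\tau)\geq1$. In case (i), a plan with an order saves at most $\frac12A(T)-\frac32<-\frac12$. All other plans, in either case, save less than $-1$. So $w(0)<0$.

From $\xi=1-\eta$, ordering $\eta$ and stopping at time $1$ saves $2-\kappa-\bar c\,\eta$. This is positive in case (i) because $\eta\leq1/72$, and it equals $1$ in case (ii). Without an order at time $0$, demand $\eta$ is lost at cost $9$. Hence $w(1-\eta)>0>f(1-\eta)$.

\smallskip\noindent\textit{Step 6: conclusion.}
The finitely many points used above are rational. Let $n$ be a large multiple of a common denominator. By \eqref{eq:fluid}, the levels $0$ and $n\xi_j$ belong to $R^S_0$, the levels $nA(j)$ with $1\leq j\leq T$ do not, and $n(1-\eta)\in R^O_0$. So the operating set has at least $T$ maximal intervals. By Theorem \ref{thm:main}, it has exactly $T$, it is bounded, and the actions occur in the stated order.
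\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:levels}]
Take $T=1$, $K=\delta=c_1=c_4=0$, $\bar c=1$ and $\lambda\equiv n$. Let $c_2=c_3$ equal $2$ on the intervals $[i/m,(i+\frac13)/m)$, $0\leq i<m$, and $0$ elsewhere. Then $m_0\leq m$, and
\[
F_0(y)=n\,\EE\int_0^1c_2(u)\one_{\{N_u<y\}}\,du\geq0 .
\]
The indicators of $\{N_u<y\}$ and $\{u<y/n\}$ differ only if $|u-y/n|\leq\sup_t|N_t/n-t|$. By \eqref{eq:doob}, it follows that $\Phi_0(y)/n-\varphi(y/n)\to0$ uniformly in $y$, where
\[
\varphi(\xi)=\int_0^{\min\{\xi,1\}}c_2(u)\,du-\xi .
\]
On each interval $[i/m,(i+1)/m]$, the function $\varphi$ rises by $1/(3m)$ and then falls by $2/(3m)$. Beyond $1$ it has slope $-1$. So its unique maximizer on $[i/m,\infty)$ is $(i+\frac13)/m$.

Let $n$ be a large multiple of $m$. At each level $ni/m$ with $0\leq i<m$, ordering then saves strictly more than $F_0(ni/m)\geq0$, so this level belongs to $R^O_0$. Every optimal order-up-to level there is $n(i+\frac13)/m+o(n)$. These $m$ levels are distinct for large $n$. Part 1 of Theorem \ref{thm:main} now forces $m_0=m$.
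\end{proof}

\begin{thebibliography}{99}

\bibitem[Beyer et al.(2010)]{beyer}
Beyer, D., Cheng, F., Sethi, S.P., Taksar, M., 2010. Markovian Demand Inventory Models. Springer, New York.

\bibitem[Chen et al.(2010)]{chen}
Chen, X., Zhang, Y., Zhou, S.X., 2010. Preservation of quasi-$K$-concavity and its applications. Operations Research, 58 (4), 1012--1016.

\bibitem[Frenk et al.(2019a)]{frenkA}
Frenk, J.B.G., Javadi, S., Pourakbar, M., Sezer, S.O., 2019a. An exact static solution approach for the service parts end-of-life inventory problem. European Journal of Operational Research, 272 (2), 496--504.

\bibitem[Frenk et al.(2019b)]{frenkB}
Frenk, J.B.G., Javadi, S., Sezer, S.O., 2019b. An optimal stopping approach for the end-of-life inventory problem. Mathematical Methods of Operations Research, 90 (3), 329--363.

\bibitem[Karlin(1968)]{karlin}
Karlin, S., 1968. Total Positivity, Volume I. Stanford University Press.

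\bibitem[Lane and Riesenfeld(1983)]{lane}
Lane, J.M., Riesenfeld, R.F., 1983. A geometric proof for the variation diminishing property of B-spline approximation. Journal of Approximation Theory, 37, 1--4.

\bibitem[Lee et al.(2022)]{lee}
Lee, Y., Mintz, Y., Aswani, A., Shen, Z.-J.M., Yang, C., 2022. Optimal policy for inventory management with periodic and controlled resets. arXiv:2209.03571.

\bibitem[Oh and \"Ozer(2016)]{oh}
Oh, S., \"Ozer, \"O., 2016. Characterizing the structure of optimal stopping policies. Production and Operations Management, 25 (11), 1820--1838.

\bibitem[Ozyoruk et al.(2022)]{OEA}
Ozyoruk, E., Erkip, N.K., Ararat, \c{C}., 2022. End-of-life inventory management problem: Results and insights. International Journal of Production Economics, 243. Statements and sections are numbered as in arXiv:2101.09729.

\bibitem[Porteus(1971)]{porteus}
Porteus, E.L., 1971. On the optimality of generalized $(s,S)$ policies. Management Science, 17 (7), 411--426.

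\bibitem[Pourakbar et al.(2012)]{pourakbar}
Pourakbar, M., Frenk, J.B.G., Dekker, R., 2012. End-of-life inventory decisions for consumer electronics service parts. Production and Operations Management, 21 (5), 889--906.

\bibitem[Scarf(1960)]{scarf}
Scarf, H., 1960. The optimality of $(S,s)$ policies in the dynamic inventory problem. In: Arrow, K.J., Karlin, S., Suppes, P. (Eds.), Mathematical Methods in the Social Sciences, 1959. Stanford University Press, 196--202.

\end{thebibliography}
\end{document}
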